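# One Split at a Time: A Short Proof of the Central Limit Theorem for Split-Sample Z-Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging over many train-test splits uses the data well, but makes the split-level estimates dependent. Fava (2025) states a central limit theorem for Z-estimators built in this way, with no restriction on the complexity or convergence rate of the trained model. The original proof goes through a functional limit theorem for the process averaged over splits. I give a shorter proof from three pieces: a moment bound for one split, one algebraic identity, and a coupling that turns the leading term into an iid sum. It yields the whole conclusion: all three estimators and all four splitting procedures, with any number of repetitions, uniformly over distributions. The hypotheses need a correction, because the theorem is false exactly as printed. I make explicit four conditions on which the original proof relies, show by example that none of the four can be deleted, and give primitive conditions for them.

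## 1 Introduction

Holding out data to evaluate a trained model wastes observations, and the answer depends on which observations were held out. The usual remedy is to split the sample many times and average. Each observation then trains some models and tests others, so the terms of the average are dependent.

Fava (2025, Theorem 3.1) states that Z-estimators aggregated over such splits are nevertheless asymptotically normal around the parameter of the models actually trained. The training algorithm need only converge to some limit, however slowly. The proof first establishes weak convergence of the empirical process averaged over all splits. This takes an equicontinuity argument for trained models, another for randomly weighted observations, and a variance calculation in three cases, one of which rests on a combinatorial lemma.

My main contribution is a proof that needs no limit theory for the averaged process. To see where it leads, suppose that each of $M$ splits tests on a fraction $\pi$ of the sample. An observation is then tested roughly $\mathrm{Binomial}(M,\pi)$ times. I show that these counts can be taken to be exactly binomial and independent across observations, so that

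$$
\sqrt n\,(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\lambda_i\,\varphi(W_i)+o_P(1),
\qquad \lambda_i\overset{iid}{\sim}\frac{\mathrm{Binomial}(M,\pi)}{M\pi}.
$$

Here $\varphi$ is the ordinary influence function at the limiting model. Normality follows from the Lindeberg theorem, and the variance inflation caused by splitting is $E\lambda_1^2$. Under cross-fitting every observation is tested in every repetition, and $\lambda_i=1$.

My second contribution concerns the hypotheses. The printed assumptions do not imply the conclusion, so the theorem cannot be proved word for word. Three of the missing conditions are familiar from Z-estimation. The fourth is specific to multiple splits: when separately computed estimates are averaged over a growing number of repetitions, a vanishing fraction of bad splits can ruin the average. I add these four conditions, and drop the original assumption of $2+\delta$ moments.

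Section 2 fixes notation. Section 3 states the theorem and compares the two proofs. Section 4 gives the counterexamples, and Section 5 concludes. Complete proofs are in Appendix A.

### 1.1 Related Work

The closest work is Fava (2025), which contains the only earlier argument for this theorem that I know of. The statement is due to that paper. So is an idea that I keep: bound the expected error of one split, then average the bound over splits.

Other limit theorems with a data-dependent target include Dudoit and van der Laan (2005) and Bayle et al. (2020) for cross-validated risk, and Hubbard et al. (2016) for general parameters and one partition. Lei (2025) surveys the approach through stability. Fava (2026) treats cross-fitted averages whose standardized scores need not converge, which is a different regime. For averages of losses, the variance factor of repeated sample-splitting appears in Nagler et al. (2024). O'Connell and Speiser (2026) express the variance of cross-validation through the weights that a design gives to observations.

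The tools I use are classical. Conditioning on the training sample to control an empirical process appears in Zheng and van der Laan (2010) and Chernozhukov et al. (2018). Van der Vaart and Wellner (2007) study the replacement of an estimated function by its limit. The linearization follows Pakes and Pollard (1989). The coupling of fixed-size and Bernoulli sampling is due to Hájek (1960). Moment bounds for tight empirical processes are usually drawn from the Hoffmann-Jørgensen inequality; I use the Efron–Stein inequality for the same purpose.

## 2 Setup

The data $D=(W_i)_{i=1}^n$ are iid from $P\in\mathcal P$. An algorithm $\mathcal A$ maps a sample of any size to a model in a set $H$. The analyst draws $M$ independent repetitions of a splitting scheme, independently of $D$, where $M\to\bar M\in\mathbb N\cup\{\infty\}$. Each repetition produces a fixed number $K$ of test sets:

- If $K=1$, the test set is a uniformly random subset of size $b$, where $b/n\to\pi\in(0,1)$.
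- If $K>1$, the test sets form a uniformly random partition into folds of size $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$, labeled in order of size, and $\pi=1/K$.

Thus $p=K\pi$ is the limiting fraction of the sample tested in one repetition. For a test set $s$, let $\hat\eta_s$ be the model trained on its complement, and let $\mathbb P_sf=|s|^{-1}\sum_{i\in s}f(W_i)$. Write $Pf=\int f\,dP$, with any trained model inside $f$ held fixed, and $\|f\|_P=(P\|f\|^2)^{1/2}$.

Let $\psi_{\theta,\eta}$ be measurable $\mathbb R^d$-valued moment functions, indexed by $\theta\in\Theta\subseteq\mathbb R^d$ and $\eta\in H$. The function $\Psi_\eta(\theta)=P\psi_{\theta,\eta}$ has a unique zero $\theta_\eta$.

The three estimators in Fava (2025) differ only in how the $MK$ test sets are grouped into equal-sized *blocks*:

- For $j=1$, each test set is a block.
- For $j=2$, all test sets form one block.
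- For $j=3$, each repetition is a block.

For a block $B$, define

$$
\Psi_B(\theta)=\frac1{|B|}\sum_{s\in B}P\psi_{\theta,\hat\eta_s},
\qquad
\hat\Psi_B(\theta)=\frac1{|B|}\sum_{s\in B}\mathbb P_s\psi_{\theta,\hat\eta_s}.
$$

As in the original, $\Psi_B$ has a unique zero $\theta_B$, and $\hat\theta_B$ minimizes $\|\hat\Psi_B\|$ over $\Theta$. With $\operatorname{avg}_B$ denoting the mean over blocks, set

$$
\hat\theta^{(j)}=\operatorname{avg}_B\hat\theta_B,\qquad
\theta^{(j)}=\operatorname{avg}_B\theta_B,\qquad
T_B=\sqrt n\,(\hat\theta_B-\theta_B).
$$

All limits and order symbols are uniform in $P\in\mathcal P$ and in the label of the test set or block. Uniform weak convergence means that the bounded-Lipschitz distance between the two laws tends to zero uniformly in $P$. I adopt the usual convention, implicit in the original, that the estimators and the suprema of empirical and symmetrized processes are measurable.

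## 3 CLT for Split-Sample Z-Estimators

### 3.1 Main Result

Fix $j\in\{1,2,3\}$. The first assumption restates Assumptions 3.1(ii) and B.1 of Fava (2025).

**Assumption 3.1.** There are a set $\Theta'\subseteq\Theta$ and models $\eta^*=\eta^*_P\in H$, with $\theta^*=\theta_{\eta^*}$ interior to $\Theta'$, such that the following hold for $\tilde\eta=\mathcal A(D)$.

(i) For each $\theta\in\Theta'$ and $W\sim P$ independent of $D$, $\psi_{\theta,\tilde\eta}(W)-\psi_{\theta,\eta^*}(W)=o_P(1)$.

(ii) $\Theta'$ is totally bounded for a semimetric $\rho$, and there are measurable envelopes $F_\eta\ge\sup_{\theta\in\Theta'}\|\psi_{\theta,\eta}\|$, such that

$$
\lim_{C\to\infty}\sup_{P,\eta}PF_\eta^2\,\mathbb I(F_\eta>C)=0,
\qquad
\lim_{\delta\downarrow0}\sup_{P,\eta}\sup_{\rho(\theta,\theta')<\delta}\|\psi_{\theta,\eta}-\psi_{\theta',\eta}\|_P=0. \tag{3.1}
$$

For each coordinate $\ell$, the classes $\mathcal F_\eta=\{\psi_{\theta,\eta,\ell}:\theta\in\Theta'\}$ satisfy, as $\delta\downarrow0$,

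$$
\sup_{\eta,Q}\int_0^\delta\!\sqrt{\log N(\varepsilon,\mathcal F_\eta,L_2(Q))}\,d\varepsilon\to0
\quad\text{or}\quad
\sup_{\eta,P}\int_0^\delta\!\sqrt{\log N_{[\,]}(\varepsilon,\mathcal F_\eta,L_2(P))}\,d\varepsilon\to0. \tag{3.2}
$$

Here $N$ and $N_{[\,]}$ are covering and bracketing numbers, and $Q$ ranges over finitely supported distributions.

(iii) $\sqrt n\,\hat\Psi_B(\hat\theta_B)=o_P(1)$.

(iv) For each $\varepsilon>0$, $\inf_P\inf_{\|\theta-\theta^*\|>\varepsilon}\|\Psi_{\eta^*}(\theta)\|>0$.

(v) Each $\Psi_\eta$ is differentiable at $\theta_\eta$. The Jacobian $J=\dot\Psi_{\eta^*}(\theta^*)$ satisfies $\inf_P|\det J|>0$ and $\dot\Psi_{\tilde\eta}(\theta_{\tilde\eta})-J=o_P(1)$.

Write $\psi^*=\psi_{\theta^*,\eta^*}$ and $\varphi=-J^{-1}\psi^*$. The second assumption lists what the original proof uses beyond its printed hypotheses.

**Assumption 3.2.**

(i) $\hat\theta_B$ and $\theta_B$ lie in $\Theta'$ with probability tending to one.

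(ii) $\|\psi_{\theta,\eta^*}-\psi^*\|_P\to0$ as $\|\theta-\theta^*\|\to0$ with $\theta\in\Theta'$, uniformly in $P$.

(iii) $\sup_P\|J^{-1}\|<\infty$, and for every $\delta_n\to0$,

$$
\omega_B(\delta_n):=\sup_{\theta\in\Theta',\ 0<\|\theta-\theta_B\|\le\delta_n}
\frac{\|\Psi_B(\theta)-J(\theta-\theta_B)\|}{\|\theta-\theta_B\|}=o_P(1).
$$

(iv) If $j\ne2$ and $\bar M=\infty$, then $\operatorname{avg}_B\|T_B\|\,\mathbb I(\|T_B\|>C_n)=o_P(1)$ for every $C_n\to\infty$.

Each part corresponds to a step of the original proof.

- Part (i) is used in Lemma B.2 there, which evaluates bounds valid on $\Theta'$ at the estimator and the estimand. It is automatic if $\Theta'=\Theta$.
- Part (ii) is used when Euclidean consistency is combined with $\rho$-equicontinuity. It is automatic if $\rho$ is Euclidean.
- Part (iii) is the uniform version of Assumption 3.1(v), used to expand $\Psi_B$ and invert the expansion. The bound on $J^{-1}$ follows from the determinant bound if $d=1$ or if $J$ is bounded over $\mathcal P$.
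- Part (iv) is used at the end, where a growing number of $o_P(1)$ remainders are averaged. Given the other conditions, it is equivalent to the average norm of those remainders being $o_P(1)$ (Remark A.1).

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. Then, uniformly in $P\in\mathcal P$,*

$$
\sqrt n\,\big(\hat\theta^{(j)}-\theta^{(j)}\big)\rightsquigarrow
\mathcal N\big(0,\ v\,P\varphi\varphi^T\big),
\qquad v=1+\frac{1-p}{p\,\bar M}.
$$

*Moreover, the splits can be generated jointly with iid weights $\lambda_i\sim\mathrm{Binomial}(M,p)/(Mp)$, independent of $D$, so that*

$$
\sqrt n\,\big(\hat\theta^{(j)}-\theta^{(j)}\big)=\frac1{\sqrt n}\sum_{i=1}^n\lambda_i\,\varphi(W_i)+o_P(1). \tag{3.3}
$$

The factor $v$ equals $(\pi^{-1}+\bar M-1)/\bar M$ when $K=1$ and $\bar M<\infty$, and equals one otherwise. It is therefore the factor $V_{\bar M,K}$ of Fava (2025).

For sample averages, where $\psi_{\theta,\eta}=f_\eta-\theta$ on $\Theta=\mathbb R^d$, Assumption 3.2 costs nothing. One can take $\Theta'$ to be a large ball, $\omega_B$ vanishes, and $T_B$ is bounded in $L_2$. The next result covers nonlinear problems. It asks for smoothness of the population moments only, so $\psi$ may be discontinuous.

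**Proposition 3.1.** *Let Assumption 3.1 hold with $\Theta'=\Theta$ convex and $\rho$ Euclidean. Suppose each $\Psi_\eta$ is differentiable on $\Theta$, and its Jacobian has a bound and a modulus of continuity that do not depend on $\eta$ or $P$. Then Assumption 3.2(i)–(iii) holds. If also $\|\Psi_B(\theta)\|\ge c\,\|\theta-\theta_B\|$ on $\Theta$ almost surely, for a constant $c>0$, then Assumption 3.2(iv) holds.*

### 3.2 Comparison of the Two Proofs

My proof has one lemma, and that lemma concerns one split. Given its training sample, a test set is an iid sample paired with a fixed class of functions. The textbook tightness theorem, which the original proof also uses, therefore applies. A variance bound turns its conclusion into bounds in mean, and bounds in mean survive averaging under any dependence. The rest of the proof takes place in $\mathbb R^d$.

| Task | Fava (2025) | This paper |
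|---|---|---|
| Intermediate result | Functional CLT for the averaged process (Theorem E.1) | Three moment bounds for one split |
| Use of the entropy conditions | For one split, and again for a randomly weighted process | Once, for an unweighted iid sample |
| Limit distribution | Three cases, including a CLT conditional on the weights | One iid CLT |
| Variance factor | Joint law of two inclusion counts and Vandermonde's identity (Lemma H.1) | Second moment of a binomial |
| The three estimators | $j=2$, then adapted to $j=1,3$ | One identity for an arbitrary block |

These savings do not come from Assumption 3.2, which only supplies steps that the original proof takes without argument.

## 4 Counterexamples to the Original Statement

Each example has bounded $\psi$ and satisfies Assumption 3.1, so it meets all the printed hypotheses of Fava (2025, Theorem 3.1). Each violates exactly one part of Assumption 3.2, and the conclusion fails.

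Throughout, $\mathcal P$ is a singleton, $K=1$ and $b=\lfloor n/2\rfloor$. I argue along $n=2b$ with $b$ odd, so $b$ is also the training size. In the first three examples, $M=1$, $\Theta'=[-1,1]$, $W$ is uniform on $[-1,1]$, and $\bar W$ is the test mean.

**Example 1** (The estimator leaves $\Theta'$). Let $\Theta=\Theta'\cup\{2\}$ and $H=(0,1]$. Put $\psi_{\theta,\eta}(w)=\mathbb I(w\le\theta)-1/2$ on $\Theta'$, and $\psi_{2,\eta}(w)=\mathbb I(|w|\le\eta)$. Let the algorithm return $b^{-2}$. Models are compared only on $\Theta'$, so Assumption 3.1 holds with $\eta^*=1$, and every $\theta_\eta$ is zero.

Since $b$ is odd, the empirical moment has no zero in $\Theta'$. With probability at least $1-1/b$ it vanishes at $2$, and then $\hat\theta=2$. ∎

**Example 2** (No mean-square continuity). Let $\Theta=\Theta'$, let $H$ be a singleton, and put $\psi_\theta(w)=w-\theta+w\,\mathbb I(\theta=0)$. Assumption 3.1 holds with

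$$
\rho(\theta,\theta')=|\theta-\theta'|+|\mathbb I(\theta=0)-\mathbb I(\theta'=0)|.
$$

Here $\hat\theta=\bar W$ but $\psi^*(w)=2w$, so the stated variance is four times the true one. ∎

**Example 3** (Differentiability is not uniform). Let $\Theta=\Theta'$ and $H=[0,1]$. Put $\psi_{\theta,0}(w)=w-\theta$ and, for $\eta>0$,

$$
\psi_{\theta,\eta}(w)=w-\theta-\eta\tanh^3(\theta/\eta).
$$

Let the algorithm return $b^{-1/2}$, and take $\eta^*=0$. These functions are $2$-Lipschitz in $\theta$. For every $\eta$, the zero is $\theta_\eta=0$ and the Jacobian there is $-1$. Hence Assumption 3.1 holds, and the stated limit of $\sqrt b\,\hat\theta$ is $\zeta\sim\mathcal N(0,1/3)$.

However, the estimating equation reads $g(\sqrt b\,\hat\theta)=\sqrt b\,\bar W$, where $g(u)=u+\tanh^3u$. The true limit is $g^{-1}(\zeta)$, which has a strictly smaller second moment. ∎

**Example 4** (Rare bad splits). Let $M=n$, $\Theta=\Theta'=[-1,1]^2$ and $H=\{0,1\}$. Let $W=(X,U)$, where $X$ is a fair sign and $U$ is an independent uniform on $[0,1]$. Put

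$$
\psi_{\theta,\eta}(x,u)=\big(x-\theta_1,\ \ \theta_1^2-\eta\theta_2-\theta_2^5\big).
$$

The algorithm returns $0$ if the fractional part of the sum of the training $U_i$ is below $1/\log b$. Otherwise it returns $1$. Every $\theta_\eta$ is zero, and every empirical equation has a unique exact solution. Assumption 3.1 holds with $\eta^*=1$ and $J=-I$, and Proposition 3.1 gives Assumption 3.2(i)–(iii).

On every split the second coordinate of the estimate is nonnegative. Since $b$ is odd, the test mean $\bar X$ satisfies $|\bar X|\ge1/b$. On a split with model $0$, the second coordinate is therefore $|\bar X|^{2/5}\ge b^{-2/5}$.

Let $q$ be the fraction of splits with model $0$. Two distinct training sets give independent uniform fractional parts, because one contains an index that the other lacks. So $q$ has mean $1/\log b$ and variance at most $1/n+1/\binom nb$. By Chebyshev's inequality, $q\ge1/(2\log b)$ with probability tending to one. On that event, for $j=1,3$,

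$$
\sqrt n\,\big(\hat\theta^{(j)}_2-\theta^{(j)}_2\big)\ \ge\ \frac{\sqrt n\;b^{-2/5}}{2\log b}\ \to\ \infty. \qquad ∎
$$

**Remark 4.1.** Fava (2025, Remark 3.1) asks how the three estimators compare. In Example 4, Theorem 3.1 applies to the pooled estimator $\hat\theta^{(2)}$, while the other two are not even $\sqrt n$-consistent.

## 5 Conclusion

To first order, a split-sample Z-estimator is an iid average of the usual influence function multiplied by a binomial weight. Proving this requires empirical process theory for only one test set at a time. The argument also locates the one place where the method of aggregation matters. Averaging estimates over a growing number of splits requires control of the rare splits on which the estimate is poor, and pooling the moment equations avoids that step.

## Appendix A: Proofs

A uniform limit is a limit along every sequence. I therefore fix an arbitrary sequence $P=P_n\in\mathcal P$, and let the label of a test set or block vary arbitrarily with $n$. The objects $\eta^*$, $\theta^*$, $J$ and $\varphi$ may then depend on $n$.

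### A.1 Classical Results

Besides the Lindeberg–Feller theorem, I use two published results. Both concern independent data, and neither involves splits or trained models.

**Tightness** (van der Vaart and Wellner, 1996, Theorems 2.11.1 and 2.11.9, with Theorem 1.5.6). Let $(\mathcal T,\rho)$ be totally bounded. Let $G_nf=b_n^{-1/2}\sum_{i\le b_n}\{f(W_i)-P_nf\}$, where the $W_i$ are iid from $P_n$ and $b_n\to\infty$. Let $\mathcal F_n=\{f_{n,t}:t\in\mathcal T\}$ be nonrandom, suitably measurable classes of real functions, whose squared envelopes are uniformly integrable under $P_n$. Suppose that:

- for every $\delta_n\downarrow0$, $\sup_{\rho(t,t')<\delta_n}P_n(f_{n,t}-f_{n,t'})^2\to0$;
- either $\sup_Q\int_0^{\delta_n}\sqrt{\log N(\varepsilon,\mathcal F_n,L_2(Q))}\,d\varepsilon\to0$ for every $\delta_n\downarrow0$, or $\int_0^{\delta_n}\sqrt{\log N_{[\,]}(\varepsilon,\mathcal F_n,L_2(P_n))}\,d\varepsilon\to0$ for every $\delta_n\downarrow0$.

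Then for each $\varepsilon>0$ there is a finite partition of $\mathcal T$ such that, for all large $n$, with probability at least $1-\varepsilon$, the map $t\mapsto G_nf_{n,t}$ oscillates by at most $\varepsilon$ on every cell.

**Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Let $Y$ be a square-integrable function of finitely many independent variables. Let $Y^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. Then $\operatorname{Var}Y\le\frac12\sum_iE(Y-Y^{(i)})^2$.

### A.2 Proof of Theorem 3.1

Let $\delta_n\to0$ and $\Theta_n=\{\theta\in\Theta':\|\theta-\theta^*\|\le\delta_n\}$. For a test set $s$, put $\mathbb G_s=\sqrt n(\mathbb P_s-P)$ and

$$
\Delta(\eta)=\sup_{\theta\in\Theta'}\|\psi_{\theta,\eta}-\psi_{\theta,\eta^*}\|_P,\qquad
S(\eta)=\sup_{\theta\in\Theta'}\|\mathbb G_s\psi_{\theta,\eta}\|,\qquad
Z(\eta)=\sup_{\theta\in\Theta_n}\|\mathbb G_s(\psi_{\theta,\eta}-\psi^*)\|.
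$$

Let $\Delta_s,S_s,Z_s$ be their values at $\eta=\hat\eta_s$. For nonrandom $f$,

$$
E\|\mathbb G_sf\|^2\le\frac n{|s|}\,\|f\|_P^2,\qquad\text{and}\qquad \frac n{|s|}=O(1). \tag{A.1}
$$

**Lemma A.1** (One split). *Under Assumptions 3.1(i)–(ii) and 3.2(ii),*

$$
E\Delta_s\to0,\qquad ES_s^2=O(1),\qquad EZ_s\to0.
$$

*Proof.* The set $s$ has nonrandom size and is independent of $D$, so I treat it as fixed.

**Step one: the distance $\Delta_s$.** Fix $\theta\in\Theta'$ and an independent $W\sim P$. The variable $\|\psi_{\theta,\hat\eta_s}(W)-\psi_{\theta,\eta^*}(W)\|^2$ is $o_P(1)$ by Assumption 3.1(i). It is uniformly integrable by (3.1), applied conditionally on $\hat\eta_s$. Hence its mean tends to zero.

Given $\varepsilon>0$, total boundedness and (3.1) provide a finite set $\Theta_\varepsilon\subseteq\Theta'$, not depending on $n$, such that

$$
\Delta_s\le2\varepsilon+\sum_{\theta\in\Theta_\varepsilon}\|\psi_{\theta,\hat\eta_s}-\psi_{\theta,\eta^*}\|_P.
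$$

It follows that $E\Delta_s\to0$.

**Step two: nonrandom models.** Let $\eta_n\in H$ be any nonrandom sequence, and fix $\varepsilon>0$. Apply the tightness theorem to each coordinate and refine the partitions. This gives a finite partition of $\Theta'$ such that, for large $n$ and with probability at least $1-\varepsilon$, the map $\theta\mapsto\mathbb G_s\psi_{\theta,\eta_n}$ oscillates by at most $\varepsilon$ on every cell.

Pick a point $t_l$ in each cell, taking it in $\Theta_n$ whenever the cell meets $\Theta_n$. On the event just described,

$$
S(\eta_n)\le\varepsilon+\sum_l\|\mathbb G_s\psi_{t_l,\eta_n}\|,
\qquad
Z(\eta_n)\le\varepsilon+\sum_{l:\,t_l\in\Theta_n}\|\mathbb G_s(\psi_{t_l,\eta_n}-\psi^*)\|.
$$

By (A.1), $S(\eta_n)=O_P(1)$. For $t_l\in\Theta_n$, Assumption 3.2(ii) gives $\|\psi_{t_l,\eta_n}-\psi^*\|_P\le\Delta(\eta_n)+o(1)$. So $Z(\eta_n)=o_P(1)$ whenever $\Delta(\eta_n)\to0$.

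Replacing a test observation $W_i$ by $W_i'$ changes $S(\eta_n)$ by at most $\sqrt n\,|s|^{-1}\{F_{\eta_n}(W_i)+F_{\eta_n}(W_i')\}$. The Efron–Stein inequality gives

$$
\operatorname{Var}S(\eta_n)\le\frac{2n}{|s|}\,PF_{\eta_n}^2=O(1).
$$

Both $S(\eta_n)$ and $S(\eta_n)-ES(\eta_n)$ are thus $O_P(1)$, so the means are bounded and $ES(\eta_n)^2=O(1)$. Since $Z(\eta)\le S(\eta)+S(\eta^*)$, the sequence $Z(\eta_n)$ is also bounded in $L_2$. Therefore $EZ(\eta_n)\to0$ whenever $\Delta(\eta_n)\to0$.

**Step three: the trained model.** By step one, there is $\varepsilon_n\to0$ with $\Pr(\Delta_s>\varepsilon_n)\to0$. The sequence in step two was arbitrary, so

$$
\sup_{\eta\in H}E\{S(\eta)^2+Z(\eta)\}=O(1),\qquad \sup_{\eta:\,\Delta(\eta)\le\varepsilon_n}EZ(\eta)\to0.
$$

The model $\hat\eta_s$ is independent of the test observations. Conditioning on it gives $ES_s^2=O(1)$ and $EZ_s\le o(1)+O(1)\Pr(\Delta_s>\varepsilon_n)\to0$. ∎

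*Proof of Theorem 3.1.* Let $\Delta_B,S_B,Z_B,\mathbb P_B$ be the averages of $\Delta_s,S_s,Z_s,\mathbb P_s$ over $s\in B$. Put $L_B=\sqrt n\,\mathbb P_B\varphi$ and $R_B=\|T_B-L_B\|$. Since $P\varphi=0$ and $\|\varphi\|_P=O(1)$, Lemma A.1, (A.1) and convexity give, for blocks of any size,

$$
E\Delta_B\to0,\qquad ES_B^2=O(1),\qquad EZ_B\to0,\qquad E\|L_B\|^2=O(1). \tag{A.2}
$$

**Step one: one block.** When $\theta_B$ and $\hat\theta_B$ lie in $\Theta'$,

$$
\|\Psi_{\eta^*}(\theta_B)\|\le\Delta_B,
\qquad
\|\Psi_{\eta^*}(\hat\theta_B)\|\le\Delta_B+n^{-1/2}S_B+\|\hat\Psi_B(\hat\theta_B)\|. \tag{A.3}
$$

Both bounds are $o_P(1)$, and neither involves $\delta_n$. By Assumptions 3.1(iv) and 3.2(i), both points are within $o_P(1)$ of $\theta^*$. Choose $\delta_n\to0$ slowly enough that both lie in $\Theta_n$ with probability tending to one. Consider the identity

$$
\begin{aligned}
J(T_B-L_B)=\sqrt n\,\hat\Psi_B(\hat\theta_B)
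&-\sqrt n\,\big\{\hat\Psi_B(\hat\theta_B)-\Psi_B(\hat\theta_B)-\mathbb P_B\psi^*\big\}\\
&-\sqrt n\,\big\{\Psi_B(\hat\theta_B)-J(\hat\theta_B-\theta_B)\big\}.
\end{aligned}
$$

The first term is $o_P(1)$ by Assumption 3.1(iii). When both points lie in $\Theta_n$, the second has norm at most $Z_B$, and the third has norm at most $\omega_B(2\delta_n)\|T_B\|$. By (A.2) and Assumption 3.2(iii),

$$
R_B\le o_P(1)+o_P(1)\,(R_B+\|L_B\|).
$$

Since $L_B=O_P(1)$, this gives $R_B=o_P(1)$.

**Step two: averaging the blocks.** I claim that $\operatorname{avg}_BR_B=o_P(1)$. This is immediate if $j=2$ or $\bar M<\infty$, since the number of blocks is then bounded.

Otherwise, use $\|L_B\|\le C+\|L_B\|^2/C$, valid for any $C>0$, to obtain

$$
R_B\le R_B\,\mathbb I(\|T_B\|\le C)+\|L_B\|^2/C+2\|T_B\|\,\mathbb I(\|T_B\|>C).
$$

For fixed $C$, the first term is $o_P(1)$ and is at most $C+\|L_B\|$, which is bounded in $L_2$. Its mean therefore tends to zero, uniformly in $B$. The same holds along a sufficiently slow sequence $C=C_n\to\infty$. Now average over $B$. The first two terms vanish in mean, and the third is $o_P(1)$ by Assumption 3.2(iv).

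**Step three: the leading term.** By step two, $\sqrt n(\hat\theta^{(j)}-\theta^{(j)})$ differs by $o_P(1)$ from

$$
\operatorname{avg}_BL_B=\frac1M\sum_{m=1}^M\frac1{\sqrt n}\sum_{i=1}^na_{mi}\,\varphi(W_i).
$$

Here $a_{mi}=n/(K|s|)$ if $i$ belongs to a test set $s$ of repetition $m$, and $a_{mi}=0$ otherwise.

Take iid uniforms $U_{mi}$ on $[0,1]$, independent of $D$, and generate repetition $m$ by ranking $U_{m1},\dots,U_{mn}$. If $K=1$, test on the $b$ lowest. If $K>1$, cut the ranking into consecutive folds. The splits then have the required law. Put $a'_{mi}=\mathbb I(U_{mi}\le p)/p$. I claim that

$$
e_n:=\frac1n\sum_{i=1}^nE(a_{mi}-a'_{mi})^2\to0.
$$

For $K>1$ this holds because $a'_{mi}=1$ and $a_{mi}=1+O(1/n)$. For $K=1$, the test set $s$ and the set $s'=\{i:U_{mi}\le\pi\}$ are nested. The expected size of their symmetric difference is thus

$$
E\big||s'|-b\big|\le\sqrt n+|n\pi-b|=o(n).
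$$

The difference $|a_{mi}-a'_{mi}|$ is bounded on the symmetric difference, and is at most $|n/b-1/\pi|=o(1)$ elsewhere. This proves the claim.

The $\varphi(W_i)$ are iid, centered and independent of the uniforms. Replacing $a_{mi}$ by $a'_{mi}$ therefore changes the term of each repetition by $e_n^{1/2}\|\varphi\|_P$ in $L_2$, and changes their average by no more. This proves (3.3), with $\lambda_i=M^{-1}\sum_ma'_{mi}$.

Finally, the vectors $\lambda_i\varphi(W_i)$ are iid and centered, with covariance

$$
E\lambda_1^2\;P\varphi\varphi^T=\Big(1+\frac{1-p}{pM}\Big)P\varphi\varphi^T.
$$

Their norms are at most $p^{-1}\|J^{-1}\|F_{\eta^*}(W_i)$, so (3.1) gives the Lindeberg condition. The matrices $P\varphi\varphi^T$ are bounded, so every subsequence has a further subsequence along which they converge. Along it, the Lindeberg–Feller theorem gives the stated normal limit. Since $(P_n)$ was arbitrary, the convergence is uniform. ∎

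**Remark A.1.** The inequality $\|L_B\|\le C/2+\|L_B\|^2/(2C)$ gives

$$
\|T_B\|\,\mathbb I(\|T_B\|>C)\le2R_B+\|L_B\|^2/C.
$$

Hence $\operatorname{avg}_BR_B=o_P(1)$ implies Assumption 3.2(iv), which is the converse of step two.

### A.3 Proof of Proposition 3.1

Parts (i) and (ii) are immediate. Since $J$ is bounded and its determinant is bounded away from zero, Cramer's rule bounds $J^{-1}$.

The first inequality in (A.3), applied to $B$ and to single test sets, shows that $\theta_B-\theta^*$ and $\theta_{\hat\eta_s}-\theta^*$ are $o_P(1)$. Let $\kappa$ be a bounded, nondecreasing modulus of continuity shared by the Jacobians. For $\theta\in\Theta$ within $\delta_n$ of $\theta_B$,

$$
\|\dot\Psi_{\hat\eta_s}(\theta)-J\|\le
\kappa\big(\delta_n+\|\theta_B-\theta^*\|\big)+\kappa\big(\|\theta_{\hat\eta_s}-\theta^*\|\big)+\|\dot\Psi_{\hat\eta_s}(\theta_{\hat\eta_s})-J\|.
$$

The right side is bounded and, using Assumption 3.1(v), is $o_P(1)$. Its mean therefore tends to zero. By the mean value inequality, its average over $s\in B$ bounds $\omega_B(\delta_n)$. This proves part (iii).

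For part (iv), recall that $\hat\theta_B$ minimizes $\|\hat\Psi_B\|$ and that $\Psi_B(\theta_B)=0$. Hence

$$
c\,\|T_B\|\le\sqrt n\,\|\Psi_B(\hat\theta_B)\|\le S_B+\sqrt n\,\|\hat\Psi_B(\hat\theta_B)\|\le S_B+\sqrt n\,\|\hat\Psi_B(\theta_B)\|\le2S_B.
$$

By (A.2), $E\|T_B\|^2=O(1)$. The average in Assumption 3.2(iv) therefore has mean $O(1/C_n)$. ∎
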